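\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\A{\mathcal{A}}
\def\E{\mathcal{E}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\g{\mathbf{g}}
\def\h{\mathbf{h}}
\def\p{\mathbf{p}}
\def\bv{\mathbf{v}}
\def\be{\mathbf{e}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\I{\mathbf{I}}
\def\U{\mathbf{U}}
\def\V{\mathbf{V}}
\def\W{\mathbf{W}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\ii{\mathrm{i}}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Approximation by sums of $n+1$ squares]{$\ell_1$-approximation of nonnegative polynomials by sums of $n+1$ squares}
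\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every polynomial nonnegative on $[-1,1]^n$ is an $\ell_1$-limit of sums of $n+1$ squares of polynomials. Every real entire function positive on $\R^n$ is a sum of $n+1$ squares of real entire functions. In both statements the number $n+1$ is optimal for every $n$.
\end{abstract}

\keywords{Polynomials; sums of squares; Pythagoras number; entire functions}
\subjclass{11E25 12D15 32A15 41A10 90C22}

\maketitle

\section{Introduction}

We ask how many squares it takes to approximate a nonnegative polynomial in $n$ variables. The number of squares in a sum of squares (s.o.s.) is a classical invariant in real algebra. It also matters in computation, where it appears as the rank of a Gram matrix. Hilbert \cite{hilbert} showed that nonnegativity implies being a s.o.s. in three cases only: one variable, degree two, and quartics in two variables. In each of them $n+1$ squares suffice. Beyond these cases the count fails as well as the representation. For $n\geq2$, Choi, Dai, Lam and Reznick \cite{cdlr} proved that s.o.s. polynomials may need arbitrarily many squares. If denominators are allowed then $2^n$ squares suffice, by Pfister \cite{pfister}, but $n+1$ do not, already for $n=2$; see Cassels, Ellison and Pfister \cite{cep}.

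The representation can be recovered by approximation. Berg, Christensen and Ressel \cite{bcr} proved that a polynomial $f$ nonnegative on $[-1,1]^n$ is a limit of s.o.s. polynomials for the $\ell_1$-norm of coefficients. Lasserre and Netzer \cite{lassnet} gave explicit approximants, and Lasserre \cite{lasserre} showed that a best approximant of degree $2d$ has the form $f+\lambda_0+\sum_i\lambda_ix_i^{2d}$. Degree bounds for related problems were obtained recently in \cite{gkv,kms}. In all these constructions the available bound on the number of squares grows with the degree. Abbasi, Gribling, Klingler and Netzer \cite{agkn} introduced \emph{approximate Pythagoras numbers} and bounded them, for other norms, by truncating the spectrum of a Gram matrix. As they point out, their bounds require a fixed error and give nothing when the error tends to zero.

We show that Hilbert's count can be recovered too. For every $f$ nonnegative on $[-1,1]^n$, of any degree, and every $\eps>0$, there are real polynomials $g_0,\ldots,g_n$ with
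\[\Vert f-(g_0^2+g_1^2+\cdots+g_n^2)\Vert_1<\eps,\]
and this is false with $n$ squares (Theorem \ref{thmain}). For uniform approximation on the box one square would do. But the $\ell_1$-norm also controls values on the complex polydisc, where $\sqrt f$ branches, and the problem is really one about holomorphic functions. Accordingly, we also prove that a real entire function positive on $\R^n$ is a sum of $n+1$ squares of real entire functions (Theorem \ref{thentire}). The closest results known to us are due to Benoist. He obtains $2^n$ squares of \emph{meromorphic} functions on Stein compacta of dimension $n$ \cite{ben1}, and three on Stein surfaces \cite{ben2}. His theorems allow real zeros and general Stein spaces, whereas ours has no denominators and a bound linear in $n$.

When $f$ is strictly positive on the box, the error with $n+1$ squares decays geometrically in the degree. When $f$ has zeros we have no rate for $n+1$ squares, but we show that $2n+1$ squares of degree polynomial in $1/\eps$ suffice (Theorem \ref{thdegree}).

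The main proof has two steps. We first solve $fs^2=1+q_1^2+\cdots+q_n^2$ in holomorphic functions, making the variables complex one at a time at the cost of one square each. We then remove the denominator $s$ without adding a square. Several ingredients are classical. Solving a Pell equation by hyperbolic functions of an integral goes back to Abel and Akhiezer. The second step is an analytic counterpart of Cassels' theorem in one variable \cite{cassels}, and it uses parallel transport as in Kato \cite[II.4.2]{kato}. The lower bound follows the idea of Dai, Lam and Peng \cite{dlp} of applying Borsuk's theorem to sums of squares.

\section{Main result}

\subsection{Notation and definitions}
Let $\x=(x_1,\ldots,x_n)$ with $n\geq1$. For $p=\sum_\alpha p_\alpha\x^\alpha$ in $\R[\x]$ put $\Vert p\Vert_1=\sum_\alpha|p_\alpha|$. This norm is submultiplicative and extends to absolutely summable power series. With $\Delta_r=\{\zeta\in\C:|\zeta|\leq r\}$,
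\begin{equation}\label{sup}
|p(\z)|\leq\Vert p\Vert_1,\qquad\forall\,\z\in\Delta_1^n.
\end{equation}
For complex vectors, $\ba\cdot\bb=\sum_ia_ib_i$ is the bilinear product. A vector $\g$ with entries in a commutative ring is \emph{unimodular} if $\p\cdot\g=1$ for some vector $\p$ over that ring.

\subsection*{Real holomorphic functions}
A function $g$ on a conjugation-invariant subset of $\C^n$ is \emph{real} if $g(\bar\z)=\overline{g(\z)}$. Let $\E$ be the algebra of real entire functions on $\C^n$, with the topology of locally uniform convergence. Given $0<r<R$, let
\[K_j=\Delta_r^{\,j}\times[-R,R]^{n-j},\qquad j=0,\ldots,n.\]
Let $\A_j$ be the Banach algebra over $\R$, with the sup-norm, of real continuous functions on $K_j$ that are holomorphic in $(z_1,\ldots,z_j)$ in the interior of $\Delta_r^{\,j}$. We also write $\A(r)$ for $\A_n$.

The polynomials $\R[\x]$ are dense in $\A_j$. Indeed, $g\in\A_j$ is the uniform limit of $g(tz_1,\ldots,tz_j,x_{j+1},\ldots,x_n)$ as $t\uparrow1$. The Taylor series of the latter function in $z_1,\ldots,z_j$ converges uniformly on $K_j$. Its coefficients are real-valued continuous functions of $x_{j+1},\ldots,x_n$, to which Weierstrass' theorem applies.

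\subsection*{Paths}
A \emph{path} is a continuous map $\tau\mapsto g_\tau$ defined on $[1,\infty)$. Given a path $g_\tau$ in $\A_j$ and a continuous function $\eta>0$, there is a path $\tilde g_\tau$ in $\E$ with $|\tilde g_\tau-g_\tau|<\eta(\tau)$ on $K_j$. To see this, note that locally in $\tau$ a fixed polynomial will do, and use a locally finite partition of unity in $\tau$. The statements about paths below are needed only in Section \ref{secentire}.

\subsection{Sums of squares on a polydisc}
The first lemma makes one variable complex at the cost of one square.

\begin{lem}\label{step}
Let $1\leq j\leq n$ and let $F\in\E$ satisfy $\re F>0$ on $K_{j-1}$. There exist $S,Q\in\A_j$, depending continuously on $F$, such that
\[FS^2-Q^2=1\quad\mbox{on }K_j.\]
\end{lem}

\begin{proof}
Write $\zeta=z_j$, and let $\w\in W=\Delta_r^{\,j-1}\times[-R,R]^{n-j}$ stand for the other variables. By compactness there is $\delta>0$ such that $\re F(\zeta,\w)>0$ on $B\times W$, where $B$ is the rectangle $|\re\zeta|\leq R$, $|\im\zeta|\leq\delta$. On this set let $\sqrt F$ be the principal square root. Let $\gamma_+$ (resp. $\gamma_-$) run from $-R$ to $R$ along the lower (resp. upper) half of $\partial B$, and define
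\[\psi_\pm(\zeta,\w)=\frac12\int_{\gamma_\pm}\frac{dt}{(\zeta-t)\sqrt{F(t,\w)}}
\quad\mbox{on }K^\pm=\{\z\in K_j:\pm\im\zeta>-\delta\}.\]
Since $r<R$, the point $\zeta$ is not on the contour. So $\psi_\pm$ is continuous, and holomorphic in $z_1,\ldots,z_j$. Moreover $\psi_-(\bar\z)=\overline{\psi_+(\z)}$. As $\gamma_+-\gamma_-$ is the positively oriented boundary of $B$, Cauchy's formula gives
\begin{equation}\label{jump}
\sqrt F\,\psi_+=\sqrt F\,\psi_--\pi\ii\quad\mbox{on }K^+\cap K^-.
\end{equation}
On $K^\pm$ set
\[Q_\pm=\pm\ii\sum_{k\geq0}\frac{F^k\psi_\pm^{2k}}{(2k)!},\qquad
S_\pm=\pm\ii\sum_{k\geq0}\frac{F^k\psi_\pm^{2k+1}}{(2k+1)!}.\]
These are entire functions of $F$ and $\psi_\pm$, so the zeros of $F$ in $K^\pm$ cause no singularity. For either choice of the square root,
\[Q_\pm=\pm\ii\cosh(\sqrt F\,\psi_\pm),\qquad \sqrt F\,S_\pm=\pm\ii\sinh(\sqrt F\,\psi_\pm),\]
and therefore $FS_\pm^2-Q_\pm^2=1$. A shift by $\pi\ii$ changes the sign of $\cosh$ and $\sinh$, so (\ref{jump}) shows that $Q_+=Q_-$ and $S_+=S_-$ on $K^+\cap K^-$. We thus obtain functions $S,Q$ on $K_j=K^+\cup K^-$. They are real because $Q_-(\bar\z)=\overline{Q_+(\z)}$ and $S_-(\bar\z)=\overline{S_+(\z)}$.

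By Cauchy's theorem $S$ and $Q$ do not depend on $\delta$. One value of $\delta$ serves for all functions close to $F$, and the kernel $1/(\zeta-t)$ is bounded for $t\in\gamma_\pm$, $\zeta\in\Delta_r$, $\pm\im\zeta\geq0$. This proves the continuity in $F$.
\end{proof}

\begin{lem}\label{pell}
Let $f\in\E$ be positive on $[-R,R]^n$ and let $0<r<R$. There exist $s,q_1,\ldots,q_n\in\A(r)$ such that
\begin{equation}\label{eqpell}
fs^2-q_1^2-\cdots-q_n^2=1.
\end{equation}
For a path of such functions $f$ there is a path of solutions.
\end{lem}

\begin{proof}
We show by induction on $j$ that $fs^2-\sum_{i\leq j}q_i^2=1$ has a solution in $\A_j$. For $j=0$ take $s=f^{-1/2}$. Given a solution in $\A_{j-1}$, approximate it by $\tilde s,\tilde q_1,\ldots,\tilde q_{j-1}\in\E$ so well that
\[F=f\tilde s^2-\sum_{i<j}\tilde q_i^{\,2}\]
satisfies $|F-1|<1$ on $K_{j-1}$. With $S,Q$ from Lemma \ref{step},
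\[f\,(\tilde sS)^2-\sum_{i<j}(\tilde q_iS)^2-Q^2=FS^2-Q^2=1\quad\mbox{on }K_j.\]
Along a path, the accuracy required of $\tilde s,\tilde q_i$ can be taken to be a positive continuous function of $\tau$. So these approximants, and hence $F,S,Q$, can be chosen as paths.
\end{proof}

We now remove the denominator.

\begin{prop}\label{polydisc}
Let $f\in\E$ be positive on $[-R,R]^n$ and let $0<r<R$. There is a unimodular vector $\g=(g_0,\ldots,g_n)$ over $\A(r)$ with $\g\cdot\g=f$. For a path of such functions $f$ there is a path of such vectors.
\end{prop}

\begin{proof}
Solve (\ref{eqpell}) in $\A(r')$ for some $r<r'<R$. Equip $\C^{n+2}$ with the bilinear form $\la\xi,\eta\ra=\sum_{i=0}^n\xi_i\eta_i-\xi_{n+1}\eta_{n+1}$, and put
\[\h=\Big(\frac{f+1}2,0,\ldots,0,\frac{f-1}2\Big),\qquad
\bv=\Big(\frac{f-1}2\,s,\,q_1,\ldots,q_n,\,\frac{f+1}2\,s\Big).\]
Then
\[\la\h,\h\ra=f,\qquad\la\h,\bv\ra=0,\qquad\la\bv,\bv\ra=-1.\]
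The vector $\bv(0)$ lies in $\R^{n+2}$, where the form has signature $(n+1,1)$. Its orthogonal complement in $\R^{n+2}$ is therefore positive definite and has an orthonormal basis $\be_0,\ldots,\be_n$.

We transport this basis along rays. For $\z$ in the interior of $\Delta_{r'}^n$ and $0\leq t\leq1$, let $\bv_t=\bv(t\z)$ and $\dot\bv_t=\partial\bv_t/\partial t$. Define a linear map $\Omega_t$ by
\[\Omega_t\,\xi=\la\dot\bv_t,\xi\ra\,\bv_t-\la\bv_t,\xi\ra\,\dot\bv_t.\]
It is skew for the form, and $\Omega_t\bv_t=\dot\bv_t$ because $\la\dot\bv_t,\bv_t\ra=0$. Let $\U_t$ solve the linear differential equation $\dot\U_t=\Omega_t\U_t$ with $\U_0=\I$. Then $\U_t$ preserves the form, and $\U_t\bv(0)=\bv_t$ by uniqueness of solutions. The entries of $\Omega_t$ are real holomorphic functions of $\z$, and so are those of $\U=\U_1$.

Thus $\U\be_0,\ldots,\U\be_n$ is, at each $\z$, an orthonormal basis of the orthogonal complement of $\bv(\z)$. This complement contains $\h(\z)$. Hence
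\[\h=\sum_{i=0}^ng_i\,\U\be_i,\qquad\mbox{where }g_i=\la\h,\U\be_i\ra\in\A(r),\]
and $f=\la\h,\h\ra=\sum_ig_i^2$. Subtracting the last coordinate of the displayed identity from the first expresses $1$ as a combination of the $g_i$, so $\g$ is unimodular.

Along a path, the basis $(\be_i)$ can be chosen continuously, since a Euclidean vector bundle over an interval is trivial. By Cauchy's estimates $\Omega_t$ depends continuously on $\tau$, uniformly for $(t,\z)\in[0,1]\times\Delta_r^n$. Hence so do $\U$ and $\g$.
\end{proof}

With one square less there is a topological obstruction.

\begin{lem}\label{lower}
If $\g\in\E^n$ then $\displaystyle\max_{\z\in\Delta_1^n}\big|\tfrac12+\z\cdot\z-\g(\z)\cdot\g(\z)\big|\geq\tfrac12$.
\end{lem}

\begin{proof}
Suppose not, and let $\sigma=\g\cdot\g$. For $\omega$ in the unit sphere $S^{n-1}\subset\R^n$ and $t\in\Delta_1$ we have $|\sigma(t\omega)-\frac12-t^2|<\frac12$. Since $|\frac12+t^2|\geq\frac12$ when $|t|=1$, Rouch\'e's theorem shows that $t\mapsto\sigma(t\omega)$ has exactly two zeros in the unit disc, counted with multiplicity. This function is positive on $[-1,1]$, so the zeros are nonreal, conjugate and simple. Let $t(\omega)$ be the one in the upper half-plane. It is continuous in $\omega$, and $t(-\omega)=-\overline{t(\omega)}$. So $\z(\omega)=t(\omega)\,\omega$ satisfies $\z(-\omega)=\overline{\z(\omega)}$.

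Write $\g(\z(\omega))=\ba(\omega)+\ii\bb(\omega)$ with $\ba(\omega),\bb(\omega)\in\R^n$. As $\g$ is real, $\ba$ is even and $\bb$ is odd. As the zero $t(\omega)$ is simple, $\g(\z(\omega))\neq0$. The equation $\sigma(\z(\omega))=0$ then gives
\[|\ba|=|\bb|>0,\qquad\ba\cdot\bb=0.\]
This is impossible if $n=1$. If $n\geq2$, the maps $\ba/|\ba|$ and $\bb/|\bb|$ from $S^{n-1}$ to itself are everywhere orthogonal, hence homotopic. The second has odd degree by Borsuk's theorem. The first has even degree, because it factors through the double covering of real projective space. This is a contradiction.
\end{proof}

\subsection{The result}
For $f\in\R[\x]$ let
\[\rho_{d,k}(f)=\inf\Big\{\,\Big\Vert f-\sum_{i=1}^kg_i^2\Big\Vert_1\;:\;g_i\in\R[\x],\ \deg g_i\leq d\,\Big\}.\]
This is the problem of \cite{lasserre} with the rank of the Gram matrix restricted to at most $k$.

\begin{thm}\label{thmain}
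{\rm (a)} For every $f\in\R[\x]$ and every $k\geq n+1$,
\begin{equation}\label{limit}
\lim_{d\to\infty}\rho_{d,k}(f)=\max\Big\{0,\,-\min_{\x\in[-1,1]^n}f(\x)\Big\}.
\end{equation}
In particular, the $\ell_1$-closure in $\R[\x]$ of the sums of $n+1$ squares is the cone of polynomials nonnegative on $[-1,1]^n$.

{\rm (b)} If $f>0$ on $[-R,R]^n$ with $R>1$, then $\displaystyle\limsup_{d\to\infty}\rho_{d,n+1}(f)^{1/d}\leq1/R$.

{\rm (c)} The number $n+1$ is optimal. For $f=\frac12+x_1^2+\cdots+x_n^2$ one has $\rho_{d,n}(f)=\frac12$ for every $d\geq1$.
\end{thm}

\begin{proof}
We start with (b). Let $1<r<R$ and write $f=\sum_{i=0}^ng_i^2$ as in Proposition \ref{polydisc}. The Taylor coefficients of $g_i$ are real and of size $O(r^{-|\alpha|})$. So $\Vert g_i\Vert_1<\infty$, and the Taylor polynomial $g_{i,d}$ of degree $d$ satisfies $\Vert g_i-g_{i,d}\Vert_1=O(d^{n-1}r^{-d})$. Therefore
\[\Big\Vert f-\sum_{i=0}^ng_{i,d}^2\Big\Vert_1\leq2\sum_{i=0}^n\Vert g_i\Vert_1\,\Vert g_i-g_{i,d}\Vert_1=O(d^{n-1}r^{-d}).\]
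Letting $r\uparrow R$ gives (b).

Let $\mu$ be the right-hand side of (\ref{limit}). By (\ref{sup}), $\rho_{d,k}(f)\geq\mu$. For $\eps>0$ the polynomial $f+\mu+\eps$ is positive on $[-R,R]^n$ for some $R>1$, and
\[\rho_{d,k}(f)\leq\mu+\eps+\rho_{d,n+1}(f+\mu+\eps).\]
The last term tends to zero by (b), which proves (a).

In (c), the lower bound follows from (\ref{sup}) and Lemma \ref{lower}. It is attained by $x_1^2+\cdots+x_n^2$.
\end{proof}

The functions $\rho_{d,k}$ are $1$-Lipschitz, so the convergence in (\ref{limit}) is uniform over polynomials of bounded degree and norm. The obstruction in (c) is not special to that example. It occurs at every nondegenerate minimum of small positive height.

\begin{cor}\label{generic}
Let $f\in\R[\x]$ be nonnegative on $[-1,1]^n$, with a zero $\x^*\in(-1,1)^n$ at which the Hessian is positive definite. Then
\[\inf_d\rho_{d,n}(f+\eps)\geq\eps-O(\eps^{3/2})\quad\mbox{as }\eps\downarrow0.\]
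\end{cor}

\begin{proof}
Choose a real matrix $\mathbf{L}$ with $f(\x^*+\mathbf{L}\z)=\z\cdot\z+O(|\z|^3)$. For small $\eps$ the map $\Phi(\z)=\x^*+\sqrt{2\eps}\,\mathbf{L}\z$ sends $\Delta_1^n$ into itself, and there
\[(2\eps)^{-1}(f+\eps)\circ\Phi=\tfrac12+\z\cdot\z+O(\sqrt\eps).\]
For $\g\in\R[\x]^n$, apply Lemma \ref{lower} to $(2\eps)^{-1/2}\g\circ\Phi$ and use (\ref{sup}).
\end{proof}

\begin{ex}
The test case in \cite{lasserre} is $f=x_1^2x_2^2(x_1^2+x_2^2-1)+1/27$, a rescaling of the Motzkin polynomial. By \cite{cep} it is not a sum of three squares even of rational functions. Nevertheless $\rho_{d,3}(f)\to0$, and for every $\eps>0$ the error $\rho_{d,3}(f+\eps)$ decays faster than any geometric sequence. The zeros $(\pm3^{-1/2},\pm3^{-1/2})$ of $f$ are nondegenerate. So by Corollary \ref{generic}, for small $\eps>0$ the polynomial $f+\eps$ is not a limit of sums of two squares.
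\end{ex}

\section{Entire functions}\label{secentire}

When $f$ is positive on all of $\R^n$, the solutions on larger and larger polydiscs can be made to converge. We do this by approximating products of exponentials, a device familiar from Grauert's Oka principle \cite{grauert}.

\begin{thm}\label{thentire}
Every real entire function on $\C^n$ that is positive on $\R^n$ is a sum of $n+1$ squares of real entire functions. The polynomial $\frac12+x_1^2+\cdots+x_n^2$ is not a sum of $n$ such squares.
\end{thm}

\begin{proof}
The second assertion follows from Lemma \ref{lower}. For the first, let $f\in\E$ be positive on $\R^n$. Apply Proposition \ref{polydisc}, with $r=1$ and $R=2$, to the path $f_\tau(\z)=f(\tau\z)$, and then replace $\z$ by $\z/\tau$. We obtain unimodular vectors $\g_\tau\in\A(\tau)^{n+1}$ with $\g_\tau\cdot\g_\tau=f$. For each integer $m\geq1$, the map $\tau\mapsto\g_\tau$ is continuous from $[m,m+1]$ to $\A(m)^{n+1}$.

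Let $Z_m$ be the set of unimodular $\g\in\A(m)^{n+1}$ with $\g\cdot\g=f$. Let $G_m$ be the group generated by the matrices $\exp\Y$, with $\Y$ skew-symmetric over $\A(m)$. It acts on $Z_m$, and we claim that its orbits are open. Let $\g\in Z_m$ and $\p\cdot\g=1$. If $\g'\in Z_m$ is close to $\g$, then $\p\cdot(\g+\g')$ is close to $2$, and the skew-symmetric matrix
\[\X=\frac{(\g'-\g)\,\p^T-\p\,(\g'-\g)^T}{\p\cdot(\g+\g')}\]
is small. Since $(\g'-\g)\cdot(\g+\g')=0$, we have $\X(\g+\g')=\g'-\g$. Hence
\[\g'=(\I-\X)^{-1}(\I+\X)\,\g=(\exp\Y)\,\g,\qquad\Y=2\sum_{k\geq0}\frac{\X^{2k+1}}{2k+1}.\]
As $\Y$ is skew-symmetric, the claim follows. Because $[m,m+1]$ is connected, $\g_m=\V_m\g_{m+1}$ on $\Delta_m^n$ for some $\V_m\in G_m$.

Write $\V_m$ as a finite product of exponentials, and approximate each exponent by a skew-symmetric matrix over $\R[\x]$. This shows that $\V_m$ is a uniform limit on $\Delta_m^n$ of matrices $\widetilde\V_m$ over $\E$ with $\widetilde\V_m^T\widetilde\V_m=\I$. Define $\W_1=\I$ and $\W_{m+1}=\W_m\widetilde\V_m$, choosing $\widetilde\V_m$ so close to $\V_m$ that
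\[|\W_{m+1}\g_{m+1}-\W_m\g_m|\leq2^{-m}\quad\mbox{on }\Delta_m^n.\]
Each $\W_m\g_m$ lies in $Z_m$. The sequence converges locally uniformly on $\C^n$, and its limit $\g\in\E^{n+1}$ satisfies $\g\cdot\g=f$.
\end{proof}

So if $f\in\R[\x]$ is nonnegative on $\R^n$, there is a sequence of sums of $n+1$ squares of polynomials converging to $f$ locally uniformly on $\C^n$: apply the theorem to $f+1/m$ and truncate. By Cauchy's estimates this one sequence converges to $f$ for \emph{every} submultiplicative seminorm on $\R[\x]$. For $n\geq3$, strict positivity cannot be dropped from Theorem \ref{thentire}. Indeed, comparing terms of lowest degree shows that a form which is not a s.o.s. is not a sum of squares of real power series either.

\section{A degree bound}

The functions in Lemma \ref{step} can be exponentially large in terms of $F$, so iterating that lemma gives no useful bound on the degree. If two squares are spent on each variable, the degree can be kept polynomial in $1/\eps$.

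\begin{thm}\label{thdegree}
For every $n$ there is a constant $C_n$ with the following property. If $f\in\R[\x]$ has degree at most $\nu$ $(\nu\geq1)$ and is nonnegative on $[-1,1]^n$, and if $0<\eps\leq1$, then
\[\rho_{d,2n+1}(f)\leq\eps\,\Vert f\Vert_1\qquad\mbox{for all }d\geq C_n\,(\nu/\sqrt\eps)^{n+4}.\]
\end{thm}

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind, with $U_{-1}=0$. For $0\leq j\leq n$ let $\Vert\cdot\Vert_{(j)}$ be the $\ell_1$-norm of coefficients in the basis
\[x_1^{\alpha_1}\cdots x_j^{\alpha_j}\,T_{\alpha_{j+1}}(x_{j+1})\cdots T_{\alpha_n}(x_n).\]
These norms are submultiplicative, they dominate the sup-norm $\Vert\cdot\Vert_\infty$ on $[-1,1]^n$, and $\Vert\cdot\Vert_{(n)}=\Vert\cdot\Vert_1$. The three-term recurrence gives $\Vert T_k\Vert_1\leq3^k$, so
\begin{equation}\label{change}
\Vert p\Vert_{(j)}\leq3^{\deg_{x_j}p}\,\Vert p\Vert_{(j-1)}.
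\end{equation}
Also, $\Vert p\Vert_{(0)}$ is the $\ell_1$-norm of the Fourier coefficients of $p(\cos t_1,\ldots,\cos t_n)$. So if $\deg p\leq D$ then
\begin{equation}\label{norms}
\Vert p\Vert_{(0)}\leq(2D+1)^n\Vert p\Vert_\infty,\qquad\Vert p\Vert_1\leq3^{D}\Vert p\Vert_{(0)}\leq3^{(n+1)D}\Vert p\Vert_\infty.
\end{equation}
Finally write $1-\sqrt{1-t}=\sum_{l\geq1}c_lt^l$. Then $c_1=\frac12$, $c_l=\frac12\sum_{i=1}^{l-1}c_ic_{l-i}>0$ for $l\geq2$, and $\sum_lc_l=1$.

The substitute for Lemma \ref{step} is a truncated Fej\'er--Riesz factorization. Its point is that the remainder can be made as small as we like without raising the degree in $x_j$.

\begin{lem}\label{fejer}
Let $1\leq j\leq n$, let $D\geq2$ be even, and let $m\geq1$ be an integer. Suppose that $p\in\R[\x]$ has degree at most $D$ and that $\Vert p\Vert_{(j-1)}\leq\theta\leq1$. Then there are $a,b,p'\in\R[\x]$ of degree at most $4mD$ with
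\[1+p=a^2+(1-x_j^2)\,b^2+p',\qquad\Vert p'\Vert_{(j)}\leq3^D\theta^{m+1},\qquad\Vert b\Vert_\infty\leq D.\]
\end{lem}

\begin{proof}
Consider Laurent polynomials $y=\sum_ky_kw^k$ whose coefficients are real polynomials in the variables other than $x_j$. Give them the submultiplicative norm $\Vert y\Vert=\sum_k\Vert y_k\Vert_{(j-1)}$, and let $y^*(w)=y(1/w)$. The substitution $x_j=(w+w^{-1})/2$ identifies $(\R[\x],\Vert\cdot\Vert_{(j-1)})$ isometrically with the elements satisfying $y^*=y$. For such $y$ put $\Pi y=\frac12y_0+\sum_{k>0}y_kw^k$. Then $y=\Pi y+(\Pi y)^*$ and $\Vert\Pi y\Vert=\frac12\Vert y\Vert$. Define
\[u_1=\Pi p,\qquad u_l=-\Pi\sum_{i=1}^{l-1}u_iu_{l-i}^*\quad(l\geq2).\]
By induction, $u_l$ involves only $w^0,\ldots,w^D$, its coefficients have degree at most $lD$, and $\Vert u_l\Vert\leq c_l\theta^l$. With $u=u_1+\cdots+u_m$ we get
\[1+p=(1+u)(1+u^*)+p',\qquad p'=-\sum_{i,l\leq m,\ i+l>m}u_iu_l^*.\]
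Here $p'$ lies in $\R[\x]$. It has degree at most $D$ in $x_j$ and total degree at most $(2m+1)D$, and $\Vert p'\Vert_{(j-1)}\leq\theta^{m+1}$. The bound on $\Vert p'\Vert_{(j)}$ follows from (\ref{change}).

Since $w^{\pm k}=T_k(x_j)\pm\frac12(w-w^{-1})U_{k-1}(x_j)$, we can write
\[w^{-D/2}(1+u)=a+\tfrac12(w-w^{-1})\,b\]
with $a,b\in\R[\x]$ of degree at most $(m+1)D$. Multiplying this identity by its image under $*$ gives $(1+u)(1+u^*)=a^2+(1-x_j^2)b^2$. Lastly, $\Vert1+u\Vert\leq2$, only indices $k\leq D/2$ occur, and $|U_{k-1}|\leq k$ on $[-1,1]$. Hence $\Vert b\Vert_\infty\leq D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thdegree}]
We may assume $\Vert f\Vert_1=1$, so that $0\leq f\leq1$ on the box. Put $\kappa=\nu/\sqrt\eps\geq1$, and let $C$ denote constants depending only on $n$. It suffices to reach the error $(2n+3)\eps$ in degree $C\kappa^{n+4}$, and then to replace $\eps$ by $\eps/(2n+3)$.

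\emph{The first square.} The function $\sqrt{t+\eps}$ is holomorphic and bounded by $M=2$ inside the ellipse with foci $0,1$ through $-\eps$. This ellipse has Bernstein parameter $\varrho\geq1+2\sqrt\eps\geq3^{\sqrt\eps}$. By Bernstein's theorem \cite[Theorem 8.2]{trefethen}, the Chebyshev truncation $P$ of degree $l$ approximates the function on $[0,1]$ within
\[2M\varrho^{-l}/(\varrho-1)\leq2\eps^{-1/2}3^{-l\sqrt\eps}.\]
Hence $|t+\eps-P(t)^2|\leq10\,\eps^{-1}3^{-l\sqrt\eps}$ on $[0,1]$. For $N\geq1$ take $l=\lceil2N/\sqrt\eps\rceil$, put $a_0=P(f)$, and define $p_0$ by
\[f+\eps=a_0^2+\eps p_0.\]
Then $\deg p_0\leq D_0:=2l\nu\leq6\kappa N$, and (\ref{norms}) gives
\[\Vert p_0\Vert_{(0)}\leq10\,\kappa^4(13\kappa N)^n\,3^{-2N}.\]
Choose $N=C\kappa$ with $C$ so large that this is at most $3^{-N}$ for all $\kappa\geq1$. With $\mu_0=\lceil6\kappa\rceil$ we then have $\Vert p_0\Vert_{(0)}\leq3^{-D_0/\mu_0}$ and $D_0\leq C\kappa^2$.

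\emph{Two terms for each variable.} For $j=1,\ldots,n$ let $\mu_j=8\mu_{j-1}$ and $D_j=\mu_jD_{j-1}$. Suppose that $\deg p_{j-1}\leq D_{j-1}$ and $\Vert p_{j-1}\Vert_{(j-1)}\leq3^{-D_{j-1}/\mu_{j-1}}$. Lemma \ref{fejer} with $m=2\mu_{j-1}$ gives $a_j,b_j,p_j$ of degree at most $D_j$ with
\[1+p_{j-1}=a_j^2+(1-x_j^2)b_j^2+p_j,\qquad\Vert p_j\Vert_{(j)}\leq3^{-D_{j-1}}=3^{-D_j/\mu_j},\]
so the induction continues. Adding these identities yields
\begin{equation}\label{sum}
f+(n+1)\eps=a_0^2+\eps\sum_{j=1}^n\big(a_j^2+(1-x_j^2)b_j^2\big)+\eps p_n.
\end{equation}
Here $\Vert p_n\Vert_1\leq1$ and $D_n\leq C\kappa^{n+2}$. By (\ref{norms}), $\Vert b_j\Vert_1\leq3^{(n+2)D_n}$.

\emph{Removing the weights.} Let $\beta=1-\eps/\nu$. The substitution $\x\mapsto\beta\x$ does not increase $\Vert\cdot\Vert_1$, and it changes $f$ by at most $1-\beta^\nu\leq\eps$. The Taylor polynomial $\phi(t)=1-\sum_{l\leq L}c_l(\beta t)^{2l}$ of $\sqrt{1-\beta^2t^2}$ satisfies
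\[\Vert1-\beta^2t^2-\phi^2\Vert_1\leq4\beta^{2L}\leq4\exp(-2L\eps/\nu).\]
This is at most $3^{-2(n+2)D_n}$ for some $L\leq CD_n\nu/\eps\leq C\kappa^{n+4}$. Substitute $\beta\x$ for $\x$ in (\ref{sum}) and replace each $1-\beta^2x_j^2$ by $\phi(x_j)^2$, which costs at most $n\eps$ in all. We find that
\[a_0(\beta\x)^2+\eps\sum_{j=1}^n\big(a_j(\beta\x)^2+\phi(x_j)^2\,b_j(\beta\x)^2\big)\]
is within $\eps+(n+1)\eps+\eps+n\eps=(2n+3)\eps$ of $f$. It is a sum of $2n+1$ squares of polynomials of degree at most $D_n+2L\leq C\kappa^{n+4}$.
\end{proof}

We do not claim that the exponent $n+4$ is optimal, and we do not know whether a polynomial degree bound holds with $n+1$ squares.

\end{document}
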